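# On the Gambler's Problem with Arbitrary Odds

Claude

*Autonomous unpublished manuscript*

## 1 The Gambler's Problem with Arbitrary Odds

In the Gambler's problem [SB18, Chapter 4], a player bets on independent rounds until their capital either reaches a goal or is exhausted. For an unfavorable game that pays even money, Theorem 1 of [Gam19] (see also [WLLC20]) expresses the optimal discounted value as a series in the binary digits of the capital. The series has a natural meaning for any payoff odds, but it is then not always optimal. We determine exactly when it is, for all odds, win probabilities and discount factors.

The MDP has parameters $0<r<1$, $0<p<1$ and $0<\gamma\le1$. Throughout we write
$$q=1-r,\qquad w=1-p,\qquad \alpha=\gamma w,\qquad \beta=\gamma p.$$
The state space is $[0,1]$, and the bets available at $s$ form the set $\mathcal A(s)=[0,\min(s,r(1-s)/q)]$. A bet $a$ leads to $s+qa/r$ with probability $w$ and to $s-a$ with probability $p$. The states $0$ and $1$ are terminal. The return is $\gamma^\tau$ if state $1$ is reached at time $\tau$, and zero if it is never reached. The game is subfair when $w<r$ and fair when $w=r$. Even money is the case $r=1/2$.

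*Bold play* is the policy that always makes the largest available bet. To compute its value, define digits $b_1,b_2,\dots$ of $s\in[0,1)$ as follows. If $s<r$, record $0$ and continue with $s/r$. Otherwise record $1$ and continue with $(s-r)/q$. For $r=1/2$ these are the binary digits. Put $v(1)=1$ and
$$v(s)=\sum_{i=1}^\infty(1-p)\gamma^i b_i\prod_{j=1}^{i-1}\big((1-p)+(2p-1)b_j\big),\qquad 0\le s<1.\tag{1}$$
The $i$th term is $\gamma^i$ times the probability that bold play reaches the goal in round $i$. Hence $v$ is the value of bold play, and $0\le v\le1$.

**Theorem 1.** *Let $m$ be the least positive integer with $r^m\le q$. The function $v$ is the optimal state-value function if and only if*
$$\beta\,v(r^m/q)\ge\alpha^m\tag{A}$$
*and*
$$v(r^i+r^j)\ge\alpha^i+\alpha^j\quad\text{for all integers }2\le i\le j\text{ with }r\le r^i+r^j<1.\tag{B}$$
*If $w\le r$, then (B) always holds. So for a subfair or fair game, the single inequality (A) decides optimality.*

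Condition (B) is a finite list, since it involves only $r^j\ge r-r^2$. At $r=1/2$, condition (A) reads $p\ge1/2$, and we recover the theorem of [Gam19]. In Section 2 we solve the conditions for $\gamma$, with the following result.

**Theorem 2.** *Let $g=(\sqrt5-1)/2$. For fixed $r$ and $w$, the set $\Gamma$ of discount factors $\gamma\in(0,1]$ for which $v$ is optimal is as follows.*

| Odds | Win probability | $\Gamma$ |
|---|---|---|
| $r<1/2$ | $w\le r$ | $[\gamma_*,1]$ |
| $1/2\le r<g$ | $w\le1/2$ | $(0,1]$ |
| $1/2<r<g$ | $1/2<w\le r$ | $[\gamma_*,1]$ |
| $r<g$ | $w>r$ | $\varnothing$ |
| $r\ge g$ | $w\le r$ | $(0,1]$ |
| $r\ge g$ | $w>r$ | $(0,\gamma^*]$ |

*Here $\gamma_*$ is the unique $\gamma\in(0,1]$ giving equality in (A), and $\gamma_*<1$ if and only if $w<r$. The number $\gamma^*$ is the largest $\gamma$ satisfying (A) and (B), and $0<\gamma^*<1$.*

This model is the primitive casino of Dubins and Savage. Their theorem is the only outside result that we use.

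**Dubins–Savage theorem** [DS65, Chapter 6]. *If $\gamma=1$ and $w\le r$, then bold play is optimal at every state.*

With discounting, Klugman [Klu77] proved that bold play is optimal for $r=1/2$ and $w\le1/2$. Chen [Che77] and Chen and Zame [CZ79] showed that it can fail in subfair games with other odds. We know these two papers through later accounts such as [Sch05], and we claim no priority for failure at small $\gamma$. The widest sufficient condition that we know of is $w\le1/2\le r$; see [CZ79] and Yao [Yao07]. Yao's theorem also covers limits on the playing time, and for those he shows the condition to be necessary.

Theorems 1 and 2 replace these sufficient conditions and counterexamples with a complete classification. In particular, bold play is optimal in *every* subfair game once $\gamma$ is close enough to $1$. For $r\ge g$ it is optimal in every subfair game at every $\gamma$, and also in favorable games at small $\gamma$.

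We first record the self-similarity of $v$. Shifting the digits in (1) gives
$$v(rx)=\alpha v(x),\qquad v(r+qx)=\alpha+\beta v(x),\qquad 0\le x<1.\tag{2}$$
Since $\max(\alpha,\beta)<1$, these equations have only one bounded solution on $[0,1)$. The first also holds at $x=1$, so we may extend $v$ to $[0,\infty)$ by requiring $v(rx)=\alpha v(x)$ everywhere. We call this identity *scaling*. With this extension, (A) becomes $\beta v(1/q)\ge1$.

Every $x\in(0,1)$ can be written uniquely as $r^i+qt$ with $i\ge1$ and $0\le t<r^{i-1}$. We call $r^i$ the *head* of $x$ and $t$ its *tail*. The head is the largest power of $r$ not exceeding $x$. By (2) and scaling,
$$v(r^i+qt)=\alpha^i+\beta v(t),\qquad 0\le t<r^{i-1}.\tag{3}$$

Claim 4 will show that optimality is equivalent to superadditivity together with a carry inequality:
$$v(x)+v(y)\le v(x+y)\qquad(x,y\ge0),\tag{S}$$
$$v(x)+v(y)\le\frac{1-\alpha}{\beta}+v(x+y-1)\qquad(x,y\in[0,1),\ x+y\ge1).\tag{C}$$
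Inequalities of this kind, and the splitting by first digit used in Claim 4, go back to [DS65]. Claims 5 and 6 derive (C) from (A). The central step is Claim 3, which obtains (S) from finitely many of its instances. We give it first. It uses Claim 6, and Claims 4–6 do not depend on it.

**Claim 3.** *If $\gamma<1$ and (A) and (B) hold, then (S) holds.*

*Proof.* We first check that
$$v(r^i+r^j)\ge\alpha^i+\alpha^j\quad\text{whenever } i\le j \text{ and } r^i+r^j<1.\tag{4}$$
By scaling we may assume that the sum lies in $[r,1)$. If $i\ge2$, this is (B). If $i=1$, then $r^j/q<1$, and (2) and (A) give $v(r+r^j)=\alpha+\beta\alpha^jv(1/q)\ge\alpha+\alpha^j$.

Measure the failure of superadditivity over any number of summands by
$$\sigma=\sup\Big\{\sum_{k=1}^Nv(x_k)-v\Big(\sum_{k=1}^Nx_k\Big):\ N\ge1,\ x_k\ge0,\ \sum_{k=1}^N x_k<1\Big\}.$$
By Claim 6, $0\le\sigma\le1$ and (C) holds. By scaling,
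$$\sum_kv(t_k)\le v\Big(\sum_kt_k\Big)+\alpha^{i-1}\sigma\quad\text{whenever }\sum_kt_k<r^{i-1}.\tag{5}$$

*Step 1: merging the heads.* Take positive $x_1,\dots,x_N$ with sum $s<1$, and split each into its head and its tail. Give a head $r^i$ size $r^i$ and worth $\alpha^i$. Give a tail $t$ size $qt$ and worth $\beta v(t)$. The total size is $s$, and by (3) the total worth is $\sum_kv(x_k)$.

While there are two heads $r^i$ and $r^j$, replace them by the head and the tail of $r^i+r^j$. This preserves the total size and reduces the number of heads by one. By (3) and (4), it does not decrease the total worth. The largest head never decreases, so for every tail $t$ the number $rt$ stays strictly below the largest head. We end with one head $r^i$, where $i\ge1$, and tails $t_1,\dots,t_n$ such that
$$s=r^i+q\sum_kt_k<1,\qquad 0\le t_k<r^{i-1},\tag{6}$$
and $\sum_kv(x_k)\le\alpha^i+\beta\sum_kv(t_k)$.

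*Step 2: carrying the tails.* We prove by induction on $i$ that (6) implies
$$\alpha^i+\beta\sum_kv(t_k)\le v(s)+\beta\sigma(1+\alpha+\dots+\alpha^{i-1}).\tag{7}$$
If $\sum_kt_k<r^{i-1}$, this follows from (5) and (3). That case always applies when $i=1$, because $s<1$.

Otherwise $i\ge2$, and there is an $l$ with $1\le l<n$ such that
$$X:=t_1+\dots+t_l<r^{i-1}\le X+t_{l+1}.$$
Put $t'=X+t_{l+1}-r^{i-1}\in[0,r^{i-1})$. Apply (5) to the first $l$ tails. Then apply (C), scaled by $r^{i-1}$, to $X$ and $t_{l+1}$. This gives
$$\sum_{k\le l+1}v(t_k)\le\alpha^{i-1}\sigma+\alpha^{i-1}\frac{1-\alpha}{\beta}+v(t').$$
Consequently
$$\alpha^i+\beta\sum_kv(t_k)\le\alpha^{i-1}+\beta\Big(v(t')+\sum_{k>l+1}v(t_k)\Big)+\beta\sigma\alpha^{i-1}.$$
Also $s=r^{i-1}+q(t'+\sum_{k>l+1}t_k)$, which is a representation of the form (6) with $i-1$ in place of $i$. The induction hypothesis yields (7).

The two steps give $\sigma\le\beta\sigma/(1-\alpha)$. As $\alpha+\beta=\gamma<1$, we have $\sigma=0$. This proves (S) for $x+y<1$, and scaling gives the rest. □

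**Claim 4.** *Let $D(x,y)=\alpha v(x)+\beta v(y)-v(rx+qy)$. The following are equivalent: (i) $v$ is optimal; (ii) $D(x,y)\le0$ for all $0\le y\le x\le1$; (iii) (S) and (C) hold.*

*Proof.* The pairs of successor states available at $s$ are exactly the pairs $0\le y\le x\le1$ with $rx+qy=s$. Making the corresponding bet and then playing boldly earns $\alpha v(x)+\beta v(y)$. Since (ii) is trivial when $s\in\{0,1\}$, (i) implies (ii). Conversely, assume (ii). Under any policy, $\gamma^tv(s_t)$ stopped at termination is a nonnegative supermartingale. The expected return is therefore at most $v(s_0)$, which bold play attains.

For $x,y\in[0,1)$, equations (2) give
$$D(rx,ry)=\alpha D(x,y),\qquad D(r+qx,r+qy)=\beta D(x,y)-\alpha(1-\gamma).\tag{8}$$
The number $r(r+qx)+q(ry)$ equals both $r(r+q(x+y))$ and $r+qr(x+y-1)$. Hence
$$\frac{D(r+qx,ry)}{\alpha\beta}=\begin{cases}v(x)+v(y)-v(x+y),&x+y<1,\\[2pt] v(x)+v(y)-v(x+y-1)-\dfrac{1-\alpha}{\beta},&x+y\ge1.\end{cases}\tag{9}$$
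By (9) and scaling, (ii) implies (iii).

Now assume (iii), and let $\Delta$ be the supremum of $D$ over $0\le y\le x\le1$. It is finite, and $\Delta\ge D(0,0)=0$. We have $D(1,y)\le0$ for all $y\le1$. By (9), $D(x,y)\le0$ when $y<r\le x<1$. In the remaining cases $x$ and $y$ have the same first digit, and (8) bounds $D(x,y)$ by $\max(\alpha,\beta)\Delta$. Thus $\Delta\le\max(\alpha,\beta)\Delta$, so $\Delta=0$. □

The strict inequality in the next claim is what makes $\gamma_*<1$ in subfair games.

**Claim 5.** *If $\gamma=1$, then $\beta v(1/q)-1$ is positive, zero or negative according as $w<r$, $w=r$ or $w>r$.*

*Proof.* Here $\alpha=w$ and $\beta=1-\alpha$. If $\alpha=r$, the solution of (2) is $v(x)=x$, and the claim follows.

In general, define $\theta>0$ by $\alpha=r^\theta$, and put $u_k=\beta^kv(q^{-k})$. We must compare $u_1$ with $u_0=1$. The ratio $v(x)/x^\theta$ is invariant under $x\mapsto rx$ and lies in $[\alpha,1/\alpha]$ on $[r,1]$. So $u_k$ is within a constant factor of $((1-r^\theta)/q^\theta)^k$. It follows that $u_k\to\infty$ if $\alpha<r$, where $\theta>1$. Likewise $u_k\to0$ if $\alpha>r$, where $\theta<1$.

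Suppose $\alpha<r$. The Dubins–Savage theorem, Claim 4 and scaling give (S), and also $D(x,y)\le0$ for all $0\le y\le x$. Fix $n\ge1$ with $r^{n+1}\le q(1-r^n)$. For $k\ge1$ take
$$x=(1-r^n)q^{-k}/r,\qquad y=r^nq^{-k-1}.$$
Then $y\le x$, $rx+qy=q^{-k}$, and $rx=(1+r+\dots+r^{n-1})q^{-(k-1)}$. Therefore
$$v(q^{-k})\ge v(rx)+\beta v(y)\ge\frac{1-\alpha^n}{\beta}\,v(q^{-(k-1)})+\beta\alpha^nv(q^{-(k+1)}).$$
Multiplying by $\beta^k$ and rearranging gives
$$\alpha^n(u_{k+1}-u_k)\le(1-\alpha^n)(u_k-u_{k-1}).\tag{10}$$
If $u_1\le u_0$, the whole sequence would be nonincreasing, contrary to $u_k\to\infty$. Hence $u_1>1$.

Suppose $\alpha>r$. As $\gamma=1$, both equations (2) hold on $[0,1]$. The function $1-v(1-x)$ therefore solves (2) with $(r,\alpha)$ and $(q,\beta)$ interchanged. It is thus the value of bold play in a subfair game. Applying the Dubins–Savage theorem and Claim 4(ii) to it at the pair $(1-y,1-x)$ gives $D(x,y)\ge0$ for $0\le y\le x\le1$. By (9) and scaling, (S) is reversed as well. The computation above now gives the reverse of (10). If $u_1\ge u_0$, the sequence would be nondecreasing, contrary to $u_k\to0$. Hence $u_1<1$. □

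**Claim 6.** *Assume (A). Then $\alpha\le r$, inequality (C) holds, and $\sum_kv(x_k)\le1$ for all nonnegative $x_1,\dots,x_N$ with sum at most $1$.*

*Proof.* Let $v_0$ be the value of bold play in the undiscounted game with the same $r$ and with win probability $\alpha$. Its series is obtained from that of $v$ by replacing $\beta$ with $1-\alpha\ge\beta$. Both functions obey the same scaling, so $v\le v_0$ on $[0,\infty)$. Thus (A) gives $(1-\alpha)v_0(1/q)\ge1$, and Claim 5 gives $\alpha\le r$.

By the Dubins–Savage theorem and Claim 4, $v_0$ is superadditive, and hence nondecreasing. It also satisfies its own version of (C), namely
$$v_0(x)+v_0(y)\le1+v_0(x+y-1)\qquad(x,y\in[0,1),\ x+y\ge1).\tag{11}$$
Superadditivity gives $\sum_kv(x_k)\le\sum_kv_0(x_k)\le v_0(\sum_kx_k)\le1$.

For (C), put $\delta=1-\gamma$ and $E=v_0-v\ge0$ on $[0,1)$. By (2),
$$E(rx)=\alpha E(x),\qquad E(r+qx)=\delta v_0(x)+\beta E(x).\tag{12}$$
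Hence $\sup E\le\delta/(1-\beta)$. On $[0,r)$ we then have $E\le\alpha\delta/(1-\beta)\le\delta$.

Let $K=\sup\{E(t)-E(x):0\le t\le x<1\}$. If $t$ and $x$ have the same first digit, then (12) and the monotonicity of $v_0$ bound $E(t)-E(x)$ by $\max(\alpha,\beta)K$. Otherwise $t<r$, and the difference is at most $\delta$. It follows that $K\le\delta$.

Finally, let $x,y$ be as in (C) and put $t=x+y-1\le x$. By (11),
$$v(x)+v(y)-v(t)\le1+E(t)-E(x)-E(y)\le1+\delta\le1+\frac\delta\beta=\frac{1-\alpha}\beta.\qquad\square$$

**Claim 7.** *Fix $r$ and $w$. If $w>1/2$ and $x\in[r,1)$, then $\gamma^{-2}v(x)$ is nonincreasing in $\gamma\in(0,1]$. For every $w$, the set of $\gamma$ satisfying (B) is an interval $(0,\gamma_1]$ with $0<\gamma_1\le1$.*

*Proof.* Let $v_n(z)$ be the $n$th term of (1). It is at most $\max(w,p)^n$, so the series is continuous in $\gamma$ and may be differentiated term by term.

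Suppose $w>1/2$, so that $\beta<\alpha$. The bounded function $M(z)=\sum_n(n-1)v_n(z)$ on $[0,1)$ satisfies
$$M(rz)=\alpha\big(v(z)+M(z)\big),\qquad M(r+qz)=\beta\big(v(z)+M(z)\big).$$
Hence $\sup M\le\alpha(1+\sup M)$, that is, $M\le\alpha/(1-\alpha)$. For $x=r+qz$ we obtain
$$\gamma^3\frac{d}{d\gamma}\big(\gamma^{-2}v(x)\big)=\sum_n(n-2)v_n(x)=-\alpha+\beta M(z)\le-\alpha+\frac{\alpha\beta}{1-\alpha}\le0.$$

Now divide any inequality of (B) by $\gamma^2$. Its left side becomes continuous, nonincreasing, and at least $w/\gamma$. Its right side becomes $w^i\gamma^{i-2}+w^j\gamma^{j-2}$, which is continuous, nondecreasing and bounded. So each of these finitely many inequalities holds on a nonempty interval of the form $(0,c]$.

If $w\le1/2$, then (B) holds for all $\gamma$, since $v(r^i+r^j)\ge\alpha\ge2\alpha^2\ge\alpha^i+\alpha^j$. □

*Proof of Theorem 1.* If $v$ is optimal, then (S) holds by Claim 4, and (B) is a special case of (S). For $j$ with $r^j<q$, (S) also gives
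$$\alpha+\beta\alpha^jv(1/q)=v(r+r^j)\ge\alpha+\alpha^j,$$
which is (A).

Conversely, assume (A) and (B). If $\gamma<1$, then Claims 3 and 6 give (S) and (C), so $v$ is optimal by Claim 4. If $\gamma=1$, then Claim 6 gives $w\le r$, and the Dubins–Savage theorem applies.

Finally, let $w\le r$. At $\gamma=1$ the function $v$ is optimal, so (B) holds there. By Claim 7 it holds for every $\gamma$. □

## 2 Critical Discount Factors for the Gambler's Problem

We now fix the game and let $\gamma$ vary. Claim 7 describes where (B) holds, so it remains to understand (A).

*Proof of Theorem 2.* Put $x_1=r^m/q\in(r,1]$ and
$$h(\gamma)=\beta v(1/q)=p\,w^{-m}\gamma^{1-m}v(x_1).$$
The function $h$ is continuous on $(0,1]$, and (A) says that $h(\gamma)\ge1$. By Claim 5, $h(1)-1$ has the sign of $r-w$. By Theorem 1, $\Gamma\subseteq\{h\ge1\}$, with equality when $w\le r$.

**Case $r=1/2$.** Here $m=1$, $x_1=1$ and $h=p/w$. So $\Gamma=(0,1]$ if $w\le1/2$, and $\Gamma$ is empty otherwise.

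**Case $r<g$, $r\ne1/2$.** The inequality $r<g$ means that $r^2<q$. Thus $m=1$ if $r<1/2$ and $m=2$ if $r>1/2$, and in both cases $r<x_1<1$. The first digit of $x_1$ is $1$, and so is some later digit. Hence $h$ is a nonconstant power series in $\gamma$ with nonnegative coefficients, so it is strictly increasing. Moreover, $h(0+)=0$ if $r<1/2$, and $h(0+)=p/w$ if $r>1/2$.

If $w>r$, then $h(1)<1$ and $\Gamma$ is empty. If $w\le1/2<r$, then $h(0+)\ge1$ and $\Gamma=(0,1]$. In the remaining cases $w\le r$ and $h(0+)<1\le h(1)$. Then $\Gamma=[\gamma_*,1]$, where $\gamma_*$ is the unique solution of $h=1$. We have $\gamma_*<1$ exactly when $h(1)>1$, that is, when $w<r$.

**Case $r\ge g$.** Here $m\ge2$. If $w\le1/2$, then $\beta v(x_1)\ge\alpha^2\ge\alpha^m$ for all $\gamma$, so $\Gamma=(0,1]$.

Let $w>1/2$. We check that $h$ is nonincreasing and that $h(0+)=\infty$. If $x_1=1$, this is clear from $h=pw^{-m}\gamma^{1-m}$. If $x_1<1$, then $m\ge3$, and
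$$h=pw^{-m}\gamma^{3-m}\cdot\gamma^{-2}v(x_1).$$
Both properties then follow from Claim 7 and $v(x_1)\ge\gamma w$.

For $w\le r$ we have $h(1)\ge1$, so $\Gamma=(0,1]$. For $w>r$ we have $h(1)<1$, so $\{h\ge1\}=(0,\gamma_0]$ with $0<\gamma_0<1$. Theorem 1 and Claim 7 then give $\Gamma=(0,\min(\gamma_0,\gamma_1)]$. □

Call a policy *Blackwell optimal* if there is a $\gamma'<1$ such that the policy is optimal at every state for all $\gamma\in(\gamma',1)$. The second assertion below is due to Klugman [Klu77] in the subfair even-money case.

**Corollary 8.** *Bold play is Blackwell optimal if and only if either $w<r$, or $w=r$ and $r\in\{1/2\}\cup[g,1)$. In these cases, among all policies that maximize the probability of reaching the goal, bold play minimizes the expected time to reach it, conditional on reaching it.*

*Proof.* The first assertion is read from Theorem 2. For the second, fix a starting state in $(0,1)$ and let $G$ be the event of reaching the goal. Let $\pi$ maximize the probability of $G$, so that $G$ has the same positive probability under $\pi$ as under bold play. For $\gamma$ close to $1$, optimality of bold play gives
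$$\mathbb E_\pi\Big[\frac{1-\gamma^\tau}{1-\gamma};\,G\Big]\ge\mathbb E_{\rm bold}\Big[\frac{1-\gamma^\tau}{1-\gamma};\,G\Big].$$
Let $\gamma\uparrow1$ and apply monotone convergence. □

At even money the formula holds for every $\gamma$. An arbitrarily small increase in the payoff removes a fixed interval of discount factors.

**Corollary 9.** *If $w\le r<1/2$, then $\gamma_*\ge1/(2p)$. For fixed $w<1/2$, we have $\gamma_*\to1/(2p)$ as $r\uparrow1/2$.*

*Proof.* By (2), $v\le\alpha/(1-\beta)$ on $[0,1)$. Hence $h=\beta v(r/q)/\alpha\le\beta/(1-\beta)$, and (A) forces $\beta\ge1/2$.

Given $k$, we have $r/q\ge1-2^{-k}\ge1-q^k$ once $r$ is close enough to $1/2$. The first $k$ digits of $r/q$ are then $1$, so $h\ge\beta+\dots+\beta^k$. For fixed $\gamma>1/(2p)$, this sum exceeds $1$ when $k$ is large. □

We close with an explicit threshold for each of the three rows of Theorem 2 that has one.

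- For $r=(3-\sqrt5)/2$ and $w\le r$, we have $x_1=r+qr$. Condition (A) is $\beta(1+\beta)\ge1$, so $\gamma_*=g/p$.
- For $r=2-\sqrt2$ and $1/2<w\le r$, again $x_1=r+qr$. Condition (A) is $\beta(1+\beta)\ge\alpha$, so $\gamma_*=(w-p)/p^2$.
- For $r=g$ and $w>r$, condition (A) is $\beta\ge\alpha^2$, which implies $\alpha+\alpha^2\le1$. Condition (B) concerns only $r^2+r^3=r$ and $2r^2=r+qr^2$. It asks that $1\ge\alpha+\alpha^2$ and $1+\alpha\beta\ge2\alpha$. Both follow from (A), since $1-2\alpha+\alpha^3=(1-\alpha)(1-\alpha-\alpha^2)$. So $\gamma^*=p/w^2$.
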